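\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Corollary]{cor}

\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\pr}{\circledast}
\newcommand{\leqs}{\preccurlyeq}
\newenvironment{postulates}
 {\begin{center}\renewcommand{\arraystretch}{1.25}\begin{tabular}{lp{0.8\textwidth}}}
 {\end{tabular}\end{center}}

\title{TeamQueue Parallel Revision via a Single Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterated revision by sets of sentences can be obtained from revision by single sentences through TeamQueue order aggregation. For a finitely generated propositional language, and serial operators obeying the AGM and Darwiche--Pearl postulates, Chandler \& Booth showed that this construction validates several principles of Delgrande \& Jin and fails to validate two contested principles. Their proof rests on a separately developed theory of the aggregators. We give a self-contained proof in which one short lemma replaces that theory, and all the positive results come from one chain of implications. We also show that, if the language has at least two atoms, the contested principles fail for every TeamQueue parallel revision operator, at every belief state.
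\end{abstract}

\section{Introduction}

An agent who learns several things at once may acquire the same beliefs as one who learns their conjunction, and yet respond differently when one item is later contradicted. A theory of \emph{iterated} change therefore has reason to distinguish ``parallel'' revision, by a set of sentences, from ``serial'' revision, by a single one.

Postulates for iterated parallel revision were proposed by Zhang \cite{Z} and by Delgrande \& Jin \cite{DJ}. Chandler \& Booth \cite{CBrev} then offered a general construction: revise separately by each input sentence, merge the resulting orderings with a ``TeamQueue'' aggregator, and revise the outcome by the conjunction of the inputs. Their main result, stated as a series of propositions in \cite[Section~5]{CBrev}, determines which of the postulates this construction validates, when the language is finitely generated and the serial operators obey the AGM and Darwiche--Pearl postulates.

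Theirs is the only proof of which we are aware. Its positive half consists of four arguments, each of which follows the construction from beginning to end. Between them, these use five properties of TeamQueue aggregators established in a companion paper \cite{CBcon}: factoring, an upper and a lower bound on minimal sets, and strict and weak unanimity. The negative half computes the aggregate in particular models.

Here we use only the definition of the aggregators. Every world enters the aggregate from the front of some queue, and this queue belongs to some input sentence. Attending to that one sentence gives a lemma with a proof of a few lines, after which a single pass through the construction yields the whole positive half. For the negative half, four worlds from an arbitrary prior ordering suffice, and no aggregate has to be computed in full. So, given two atoms, the failures occur for all TeamQueue operators and all states.

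Sections~\ref{serial} and~\ref{parallel} set out the serial and parallel postulates, and Section~\ref{tq} the construction. Section~\ref{main} states the results and identifies what is borrowed from earlier work. Section~\ref{concl} closes with a consequence for the problem of characterisation. The proofs are in the appendix.

\section{Background on serial belief revision}\label{serial}

Let $L$ be a propositional language with finitely many atoms and $W$ its set of worlds. We write $\mods{A}$ and $\mods{S}$ for the models of a sentence $A$ and of a set of sentences $S$. Every subset of $W$ has the form $\mods{A}$. A belief state $\Psi$ carries a deductively closed belief set $[\Psi]$ and a total preorder (TPO) $\leqs_\Psi$ on $W$, with strict part $\prec_\Psi$. For $X\subseteq W$, we put $\min(\leqs,X)=\{x\in X : x\leqs y\text{ for all }y\in X\}$.

As in \cite{CBrev}, the AGM postulates \cite{AGM} for a serial operator $\ast$ are taken in their semantic form \cite{KM,DP}:
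\begin{postulates}
(AGM) & The set of models of $[\Psi\ast A]$ is $\min(\leqs_\Psi,\mods{A})$. For consistent $A$, this set equals $\min(\leqs_{\Psi\ast A},W)$.
\end{postulates}
An inconsistent input thus produces the belief set $L$. A reader who prefers to disallow such inputs can do so throughout, with no change to the proofs.

The postulates of Darwiche \& Pearl \cite{DP} say that revision by $A$ leaves the ordering unchanged within $\mods{A}$ and within $\mods{\neg A}$, and preserves each of $x\prec y$ and $x\leqs y$ when $x\models A$ and $y\not\models A$. Call $x$ \emph{no worse than $y$ on $A$} if $y\models A$ implies $x\models A$. From now on, $\lhd$ stands for either $\prec$ or $\leqs$, with the same choice throughout a statement. The four postulates then read:
\begin{postulates}
(DP) & If $x$ is no worse than $y$ on $A$ and $x\lhd_\Psi y$, then $x\lhd_{\Psi\ast A}y$.
\end{postulates}
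This is only a rewording: by totality, leaving a TPO unchanged on a set is the same as preserving both $\leqs$ and $\prec$ on it. A further, optional, requirement is Independence \cite{BM,JT}:
\begin{postulates}
(Ind$^\ast$) & If $x\models A$, $y\not\models A$ and $x\leqs_\Psi y$, then $x\prec_{\Psi\ast A}y$.
\end{postulates}
All three conditions hold for lexicographic revision \cite{NPP}, which puts the models of $A$ below the other worlds and keeps the ordering within each group.

\section{Background on parallel belief revision}\label{parallel}

A parallel operator $\pr$ takes a state and a finite non-empty set $S\subseteq L$ to a state. We write $\neg S=\{\neg A:A\in S\}$ and, following \cite{DJ}, $(S\mid x)=\{A\in S:x\models A\}$. The postulates below are formulated as in \cite{CBrev}.

\subsection{Single-step parallel revision}

The beliefs held immediately after revision should depend only on the conjunction of the input:
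\begin{postulates}
(Conj) & $[\Psi\pr S]=[\Psi\pr\{\bigwedge S\}]$.
\end{postulates}

\subsection{Iterated parallel revision}

The Darwiche--Pearl postulates have the following parallel versions. The second is from \cite{CBrev}, and the others are from \cite{Z,DJ}.
\begin{postulates}
(C1) & If $x,y\in\mods{S}$, then $x\leqs_{\Psi\pr S}y$ iff $x\leqs_\Psi y$.\\
(C2) & If $x,y\in\mods{\neg S}$, then $x\leqs_{\Psi\pr S}y$ iff $x\leqs_\Psi y$.\\
(C3) & If $x\in\mods{S}$, $y\notin\mods{S}$ and $x\prec_\Psi y$, then $x\prec_{\Psi\pr S}y$.\\
(C4) & If $x\in\mods{S}$, $y\notin\mods{S}$ and $x\leqs_\Psi y$, then $x\leqs_{\Psi\pr S}y$.
\end{postulates}
Delgrande \& Jin add:
\begin{postulates}
(PC3) & If $(S\mid y)\subseteq(S\mid x)$ and $x\prec_\Psi y$, then $x\prec_{\Psi\pr S}y$.\\
(PC4) & If $(S\mid y)\subseteq(S\mid x)$ and $x\leqs_\Psi y$, then $x\leqs_{\Psi\pr S}y$.\\
(S) & $[(\Psi\pr(S_1\cup\neg S_2))\pr(S_1\cup S_2)]=[\Psi\pr(S_1\cup S_2)]$.\\
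(Ind$^\pr$) & If $x\in\mods{S}$, $y\notin\mods{S}$ and $x\leqs_\Psi y$, then $x\prec_{\Psi\pr S}y$.
\end{postulates}
The two contested principles, which Chandler \& Booth reject, are due respectively to Zhang and to Delgrande \& Jin:
\begin{postulates}
(SC2) & If $x,y\notin\mods{S}$, then $x\leqs_{\Psi\pr S}y$ iff $x\leqs_\Psi y$.\\
(P) & If $S_1\cup S_2$ is consistent, then $S_1\subseteq[(\Psi\pr(S_1\cup\neg S_2))\pr S_2]$.
\end{postulates}

\section{TeamQueue aggregation and iterated parallel revision}\label{tq}

TeamQueue aggregation was introduced for two orderings in \cite{BC} and extended to any finite number in \cite{CBcon}. Each ordering is treated as a queue of worlds. In each round some queues are served, and the worlds at their fronts leave all the queues.

\begin{definition}
A \emph{TeamQueue (TQ) aggregator} $\oplus$ assigns to each tuple $\langle\leqs_1,\dots,\leqs_n\rangle$ of TPOs a TPO built as follows, from non-empty sets $a(1),a(2),\ldots\subseteq\{1,\dots,n\}$ that may depend on the tuple. Start with $R_1=W$ and, while $R_k\neq\varnothing$, put
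\[
T_k=\bigcup_{j\in a(k)}\min(\leqs_j,R_k),\qquad R_{k+1}=R_k\setminus T_k .
\]
The output has indifference classes $T_1,T_2,\dots$, from lowest to highest. The aggregator is \emph{synchronous} if every $a(k)$ is $\{1,\dots,n\}$.
\end{definition}

\begin{definition}[Chandler \& Booth]\label{def:op}
Let $\ast$ and $\ast'$ satisfy (AGM) and (DP), and let $\oplus$ be a TQ aggregator. An operator $\pr$ is a \emph{TQ parallel revision operator} based on these if, for all $\Psi$ and $S=\{A_1,\dots,A_n\}$, the state $\Psi\pr S$ has the TPO and belief set of $\Phi\ast'\bigwedge S$, where the \emph{intermediate state} $\Phi$ satisfies
\[
{\leqs_\Phi}=\oplus\langle\leqs_{\Psi\ast A_1},\dots,\leqs_{\Psi\ast A_n}\rangle .
\]
\end{definition}

When $\ast'$ acts directly on TPOs, $\Phi$ is the aggregate itself. Such operators exist, synchronous ones included: take both $\ast$ and $\ast'$ to be lexicographic revision.

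\section{Parallel revision via a single queue}\label{main}

As far as the worlds below or level with a given world $y$ are concerned, the passage from $\Psi$ to $\Phi$ obeys (DP) for a single member of the input.

\begin{restatable}{lem}{OneQueue}\label{lem:one}
Let $\Psi$, $S$ and $\Phi$ be as in Definition~\ref{def:op}. For every world $y$ there is a sentence $A_y\in S$ such that, for all $x$: if $x$ is no worse than $y$ on $A_y$ and $x\lhd_\Psi y$, then $x\lhd_\Phi y$.
\end{restatable}

This gives the positive half of Chandler \& Booth's result.

\begin{restatable}{thm}{Sound}\label{thm:sound}
Every TQ parallel revision operator satisfies (Conj), (PC3), (PC4), (C1)--(C4) and (S). If $\ast'$ satisfies (Ind$^\ast$), it also satisfies (Ind$^\pr$).
\end{restatable}

In \cite{CBrev}, the last claim is stated under the assumption that $\ast$ satisfies (Ind$^\ast$) too.

Delgrande \& Jin also give (PC3) and (PC4) in terms of belief sets. So that nothing depends on their translation, we derive these versions as well.

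\begin{restatable}{cor}{BeliefSets}\label{cor:b}
Let $\pr$ be a TQ parallel revision operator and let $S_1,S_2$ be inputs, with $S_2$ consistent. Consider the belief sets $[\Psi\pr(S\cup S_2)]$ for which $S\subseteq S_1$ and $S\cup S_2$ is consistent. A sentence that belongs to all of them belongs to $[(\Psi\pr S_1)\pr S_2]$, and a sentence that belongs to none of them does not.
\end{restatable}

For inconsistent $S_2$ the final belief set is $L$. The first claim is then trivial, and the second is false of any operator whose output contains its input.

The negative half of the result in \cite{CBrev} is that (SC2) and (P) each fail for some synchronous TQ operator. In fact, neither the operator nor the state has to be chosen.

\begin{restatable}{thm}{Fail}\label{thm:fail}
Suppose that $L$ has at least two atoms. For every TQ parallel revision operator and every state $\Psi$:
\begin{itemize}
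\item[(a)] (SC2) fails at $\Psi$ for some consistent $S$, for which also $\min(\leqs_\Phi,W)\nsubseteq\mods{S}$;
\item[(b)] (P) fails at $\Psi$ for some $S_1,S_2$ such that $S_1\cup\neg S_2$ is consistent.
\end{itemize}
\end{restatable}

The last clause of (a) recovers the observation in \cite{CBrev} that the final revision by $\bigwedge S$ cannot be omitted. In (b) our first revision is by three sentences, where the particular countermodel in \cite{CBrev} uses two.

Several ingredients come from earlier work. Condition (DP) is the one-sentence form of Delgrande \& Jin's (PC3) and (PC4), and a similar compression of the Darwiche--Pearl postulates is used in \cite{CBelem}. Behind Lemma~\ref{lem:one} is the idea that no world improves its position relative to all queues at once, which underlies the characterisations in \cite[Theorem~1]{BC} and \cite[Theorem~3 and Proposition~2]{CBcon}. We need only its easy direction, and prove that directly. Following a pair of worlds through the construction is how Chandler \& Booth obtain (PC3) and (PC4). They also deduce (C1)--(C4) from these, noting that worlds which satisfy the same members of $S$ keep their relative order.

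The saving here is that the same chain of implications also gives (Conj), (S) and (Ind$^\pr$). Their three separate proofs, and the imported results on aggregators, can therefore be dropped. To our knowledge, the universal statements of Theorem~\ref{thm:fail} are new.

\section{Concluding comments}\label{concl}

The soundness results for TQ parallel revision have a common source. If $x$ satisfies every input sentence that $y$ does, no stage of the construction lets $y$ gain on $x$.

Chandler \& Booth ask for an axiomatic characterisation of their operators. We do not provide one, but Theorem~\ref{thm:fail} shows that, with two or more atoms, the postulates of Theorem~\ref{thm:sound} are not enough. Delgrande \& Jin's own construction satisfies those postulates together with (P) (see \cite{DJ} and \cite[Section~3.2]{CBrev}), and so it is not a TQ operator. Lemma~\ref{lem:one} suggests where to look for a missing axiom: it protects $x$ against $y$ on the strength of one input sentence, whereas (PC3) and (PC4) require a comparison on all of them.

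\section*{Appendix: proofs}

\OneQueue*

\begin{proof}
Let $y\in T_k$. Choose $j\in a(k)$ with $y\in M:=\min(\leqs_{\Psi\ast A_j},R_k)$, and put $A_y=A_j$. For $x$ as in the statement, (DP) gives $x\lhd_{\Psi\ast A_j}y$. If $x\notin R_k$, then $x$ left in an earlier round, so $x\prec_\Phi y$. If $x\in R_k$, the minimality of $y$ forces $\lhd$ to be $\leqs$ and $x$ to lie in $M\subseteq T_k$, so $x\leqs_\Phi y$.
\end{proof}

\Sound*

\begin{proof}
Suppose that $(S\mid y)\subseteq(S\mid x)$. Then $x$ is no worse than $y$ on $A_y$ and on $\bigwedge S$. So Lemma~\ref{lem:one}, followed by (DP) for $\ast'$, gives
\begin{equation}\label{chain}
x\lhd_\Psi y\quad\Longrightarrow\quad x\lhd_\Phi y\quad\Longrightarrow\quad x\lhd_{\Psi\pr S}y .
\end{equation}
This proves (PC3) and (PC4). The case $x\in\mods{S}$, $y\notin\mods{S}$ is (C3) and (C4). In that case, (Ind$^\ast$) for $\ast'$ makes the last comparison strict, which gives (Ind$^\pr$).

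Now let $X$ be a set of worlds that all satisfy the same members of $S$. Then \eqref{chain} holds for every ordered pair from $X$ and for both readings of $\lhd$. By totality, $\leqs_\Psi$, $\leqs_\Phi$ and $\leqs_{\Psi\pr S}$ coincide on $X$. We apply this to three sets.
\begin{itemize}
\item $X=\mods{\neg S}$ gives (C2).
\item $X=\mods{S}$ gives (C1). With (AGM) for $\ast'$, it also gives, for all $\Psi$ and $S$,
\begin{equation}\label{models}
\mods{\,[\Psi\pr S]\,}=\min(\leqs_\Phi,\mods{S})=\min(\leqs_\Psi,\mods{S}).
\end{equation}
Since $S$ and $\{\bigwedge S\}$ have the same models, (Conj) follows.
\item $X=\mods{S_1\cup S_2}$, with $S=S_1\cup\neg S_2$, gives $\min(\leqs_{\Psi\pr S},X)=\min(\leqs_\Psi,X)$. By \eqref{models}, this is (S).\qedhere
\end{itemize}
\end{proof}

\BeliefSets*

\begin{proof}
Let $M=\min(\leqs_{\Psi\pr S_1},\mods{S_2})$, which is non-empty. For $y\in M$, put $X_y=\mods{(S_1\mid y)\cup S_2}$. Every $x\in X_y$ satisfies $S_2$ and has $(S_1\mid y)\subseteq(S_1\mid x)$. As $y\in M$, (PC3) excludes $x\prec_\Psi y$, and (PC4) puts $x$ in $M$ whenever $x\leqs_\Psi y$. Hence $y\in\min(\leqs_\Psi,X_y)\subseteq M$, and $M$ is the union of these minimal sets. By \eqref{models}, $[(\Psi\pr S_1)\pr S_2]$ is the intersection of a non-empty family of the belief sets in question. Both claims follow.
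\end{proof}

\Fail*

\begin{proof}
Take any four distinct worlds, named so that $u\leqs_\Psi x_1\leqs_\Psi x_2\leqs_\Psi y$.

(a) Let $S=\{A_1,A_2\}$ with $\mods{A_i}=\{x_i,y\}$, so that $\mods{S}=\{y\}$. By (AGM), $\min(\leqs_{\Psi\ast A_i},W)$ contains $x_i$ and omits $u$. So $T_1=\min(\leqs_\Phi,W)$ contains some $x_j$ and omits $u$. Thus $T_1\nsubseteq\mods{S}$ and $x_j\prec_\Phi u$. Neither $x_j$ nor $u$ is in $\mods{S}$, so (DP) for $\ast'$ gives $x_j\prec_{\Psi\pr S}u$. Since $u\leqs_\Psi x_j$, (SC2) fails.

(b) Let $S_1=\{B_1,B_2\}$ and $S_2=\{D\}$, where $\mods{B_i}=\{u,x_i,y\}$ and $\mods{D}=\{x_1,x_2,y\}$. Put $S=S_1\cup\neg S_2$. Then $\mods{S}=\{u\}$ and $\mods{S_1\cup S_2}=\{y\}$. By \eqref{models}, (P) requires $y$ to be the only $\leqs_{\Psi\pr S}$-minimal model of $D$, and so to lie strictly below both $x_1$ and $x_2$.

But whichever member of $S$ is $A_y$, some $x_j$ agrees with $y$ on it: $x_i$ does so on $B_i$, and both do on $\neg D$. Lemma~\ref{lem:one} gives $x_j\leqs_\Phi y$. Since $y\notin\mods{S}$, (DP) for $\ast'$ gives $x_j\leqs_{\Psi\pr S}y$. So (P) fails.
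\end{proof}

\end{document}
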